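\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\G}{\mathbb G}
\newcommand{\I}{\mathbb I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\bj}{\mathbf j}
\newcommand{\bx}{\mathbf x}
\newcommand{\uR}{\underline R}
\newcommand{\sfc}{\mathsf c}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Log-rank test with coarsened exact matching on risk sets:\\ arbitrary designs and optimal rates}
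\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\it Summary}\
Coarsened exact matching (CEM) allows two survival distributions to be compared without a model for the confounders. Baba and Yoshida proved a functional central limit theorem for a log-rank statistic based on CEM. They assume that the variance converges, that no matched cell runs out of controls, and that controls vastly outnumber treated individuals in each such cell. We recompute the matching on every risk set, which leaves their statistic unchanged under their assumptions, and prove the limit theorem with all three assumptions removed. Covariates, assignments and censoring laws may be arbitrary. A polynomial correction relaxes the condition on the cell size when the hazard has smoothness $s>1$. With $m$ treated individuals and $n\gtrsim m$ controls, the test is valid in every dimension $d$ and at every allocation. It detects log hazard ratios of larger order than $m^{-1/2}+(mn)^{-s/(2s+d)}$ if $s\le1$, and $m^{-1/2}+(mn^s)^{-1/(d+2)}$ if $s>1$. The first rate is minimax optimal, and the second is optimal up to a subpolynomial factor.

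\section{Introduction}

Consider an observational study on a finite set $\G$ of individuals. Individual $i$ has a covariate $X^i\in\mathbb R^d$, an assignment $Z^i\in\{0,1\}$, a survival time $T^i>0$ and a censoring time $U^i>0$. The treated and control groups are $\G^1$ and $\G^0$, where $\G^z=\{i:Z^i=z\}$. Besides $(X^i,Z^i)$ we observe
\[
N^i_t=1_{\{T^i\le t\wedge U^i\}},\qquad Y^i_t=1_{\{T^i\wedge U^i\ge t\}}\qquad(t\in[0,\tau]).
\]
The hypothesis to be tested is that the two groups have the same hazard given the covariate.

CEM (Iacus et al.\ 2011) cuts the covariate space into cells and compares individuals within a cell. Baba and Yoshida (2024), cited below as BY, built a weighted log-rank process on this matching. Their Theorem 3.1 says that the process converges to a Gaussian process when the hazard is Lipschitz in the covariate. The cells must be small, yet every matched cell must keep far more controls than treated individuals throughout the study. These demands conflict. With $n^\beta$ treated individuals, $n$ controls and $d$ continuous covariates, the sufficient conditions of BY can be met only if $\beta<\min(1,2/d)$.

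Related results have other restrictions. Log-rank tests with many strata (Schoenfeld and Tsiatis 1987) concern hazards that are common within each stratum. Heller and Venkatraman (2004) give a nonparametric test with covariate adjustment. Christgau et al.\ (2023) prove a functional limit theorem for a cross-fitted statistic, assuming convergence rates for two nuisance estimators. For uncensored outcomes and smooth designs, Jin (2026) shows that unadjusted optimal pair matching supports inference when $d\le3$ and can fail when $d\ge4$.

In this paper we prove three things.
\begin{enumerate}
\item Once the matching is recomputed on each risk set, the functional limit theorem needs no condition on the design other than that there are many matches and that the cells are small (Theorem \ref{main}). Cells may hold one individual from each group and may empty during the study. The theorem of BY is a special case (Proposition \ref{contain}).
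\item For independent samples the test is uniformly valid for all $d$ and all $\beta\in(0,1]$ (Theorem \ref{upper}). No smoothness of the covariate densities or of the censoring laws is used.
\item Its detection rate cannot be improved if $s\le1$, which covers the model of BY. If $s>1$, the exponent of the rate cannot be improved. For every $s$, the parametric rate $m^{-1/2}$ is attainable exactly when $m=O(n^{2s/d})$ (Theorem \ref{lower}).
\end{enumerate}
The key to the limit theorem is a deterministic stability property of the weights (Lemma \ref{weights}). It forces the quadratic variation to concentrate under every design.

Several ingredients are borrowed. The martingale framework is that of BY, and our cell weights are a risk-set version of the matching weights of Li and Greene (2013). Regression correction of matching is studied by Abadie and Imbens (2011) and, with local polynomials and rough densities, by Holzmann and Meister (2024). Correcting close pairs by a polynomial fit at a coarser scale is the idea used for variance estimation by Dobriban et al.\ (2026) and Aronow and Lopatto (2026), and for pointwise treatment effects by Hou and Li (2026). Our lower bound for $s>1$ adapts the strategy of Aronow and Lopatto, in which a rough design density is drawn from a prior with prescribed moments. When $m\asymp n$, our exponents are formal limits of those in Robins et al.\ (2009) and Hou and Li (2026). Those papers treat neither censoring nor groups of different orders of magnitude.

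\section{Weighted log-rank statistic with CEM on risk sets}

Let $\mathbb A$ be a finite nonrandom partition of a Borel set $\cX\subset\mathbb R^d$ into Borel cells, and let $d_n$ be the largest diameter of a cell. Individuals with $X^i\notin\cX$ are omitted from all sums. We write $a^i$ for the cell containing $X^i$, and $i\in A$ for $X^i\in A$. Put $\sigma^i=2Z^i-1$, $x^-=1/x$ for $x\neq0$, and $0^-=0$. Define
\[
R^z_t(A)=\sum_{i\in\G^z}1_{\{X^i\in A\}}Y^i_t,\qquad
Q_t(a)=R^0_t(a)\wedge R^1_t(a),\qquad
\nu_n=\sum_{a\in\mathbb A}Q_0(a).
\]
Thus $\nu_n$ is the largest number of disjoint matched pairs at time $0$. The cell weights are
\begin{equation}\label{u}
u^i_t=Y^i_t\,Q_t(a^i)\,R^{Z^i}_t(a^i)^-\in[0,1].
\end{equation}
Each group receives total weight $Q_t(a)$ in the cell $a$.

Fix a smoothness index $s>0$ and let $k=\lceil s\rceil-1$. If $s\le1$, we set
\[
w^i_t=u^i_t,\qquad e_n=d_n^s .
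\]

If $s>1$, we use in addition a family of disjoint cubes $b$ of side $\ell_n$, called blocks, such that every cell lies in a block. Let $\phi$ be a column vector listing an orthonormal basis in $L^2([0,1]^d)$ of the polynomials of degree at most $k$. Let $\phi_b$ be its composition with the rescaling of $b$ onto $[0,1]^d$. Fix an integer $K$ such that $\phi\phi^\top$ varies by at most $1/2$ in operator norm on every subcube of $[0,1]^d$ of side $1/K$. Cut each block into $K^d$ congruent subcubes $\sfc$, and put
\[
Q_t(b)=\sum_{a\subset b}Q_t(a),\qquad \uR_t(b)=\min_{\sfc\subset b}R^0_t(\sfc),\qquad
\kappa_t(b)=\{Q_t(b)\wedge\uR_t(b)\}\,Q_t(b)^- .
\]
The imbalance of the polynomials in $b$ is
\[
J_t(b)=\kappa_t(b)\sum_{i\in b}\sigma^iu^i_t\phi_b(X^i).
\]
If $\uR_t(b)=0$, all weights $w^i_t$ in $b$ are zero. Otherwise, for $i\in\sfc\subset b$, define
\begin{gather}
\pi^i_t=\frac{(1-Z^i)Y^i_t}{K^dR^0_t(\sfc)},\qquad
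\Gamma_t(b)=\sum_{j\in b}\pi^j_t\,\phi_b(X^j)\phi_b(X^j)^\top,\notag\\
v^i_t=\pi^i_t\,\phi_b(X^i)^\top\Gamma_t(b)^{-1}J_t(b),\qquad
w^i_t=\kappa_t(b)u^i_t+v^i_t.\label{w}
\end{gather}
Every subcube has $\pi$-mass $K^{-d}$. Hence $\Gamma_t(b)$ is within $1/2$ of the identity, and $\|\Gamma_t(b)^{-1}\|\le2$. The correction $v$ acts on controls only. In this case we set
\[
e_n=d_n\ell_n^{s-1}.
\]

For a locally bounded predictable process $W^n$, the log-rank process and its variance estimator are
\begin{equation}\label{S}
\cS_t=\sqrt{(2\nu_n)^-}\sum_i\sigma^i\int_0^tW^n_rw^i_r\,dN^i_r,\qquad
\cV_t=(2\nu_n)^-\sum_i\int_0^t(W^n_rw^i_r)^2\,dN^i_r .
\end{equation}

For comparison we recall the statistic of BY. Let $G^z$ consist of the members of $\G^z$ whose cell contains both groups at time $0$, and let $n_1=\#G^1$. BY use the weights $\tilde w^i_t=1$ on $G^1$ and $\tilde w^i_t=R^1_t(a^i)R^0_t(a^i)^-$ on $G^0$. With $\mathcal Y^z=\sum_{i\in G^z}\tilde w^iY^i$ and $d\mathcal N^z=\sum_{i\in G^z}\tilde w^i\,dN^i$, their statistic is
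\[
\cW_t=\sqrt{2n_1^-}\int_0^tW^n_r\,(\mathcal Y^1_r+\mathcal Y^0_r)^-\,(\mathcal Y^0_r\,d\mathcal N^1_r-\mathcal Y^1_r\,d\mathcal N^0_r).
\]

\section{Main results}

Let $(\cF_t)$ be the completed filtration generated by all $(X^i,Z^i)$ and by the failures and censorings observed up to time $t$. The set $\G$, the cells, the blocks and the law of the data may depend on $n$. The quantities $d,s,\tau$, and $L,\rho,W^\infty$ below, do not. The first condition is the sampling assumption of BY.

\begin{description}
\item[{[C]}] Given $\cF_0$, the variables $T^i,U^i$ $(i\in\G)$ are mutually independent, and $T^i$ has cumulative hazard $\Lambda(\cdot\mid X^i,Z^i)$, with $\Lambda$ common to all $i$.
\item[{[D1]}] On $[0,\tau]\times\cX$ we have $\Lambda(dt\mid x,z)=p(t\mid x,z)\rho(dt)$, where $\rho$ is a finite atomless measure and $p$ is measurable with $0\le p\le L$. For each $t$ and each $x\in\cX$ there is a polynomial $P_{t,x}$ of degree at most $k$ such that
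\[
|p(t\mid y,0)-P_{t,x}(y)|\le L|y-x|^s\qquad(y\in\cX).
\]
\item[{[D2]}] $\nu_n^-\to^p0$ and $\nu_n^{1/2}e_n\to^p0$.
\item[{[D3]}] $\sup_{t\le\tau}|W^n_t-W^\infty_t|\to^p0$ for a bounded nonrandom Borel function $W^\infty$.
\item[{[H$_0$]}] $\Lambda(t\mid x,1)=\Lambda(t\mid x,0)$ on $[0,\tau]\times\cX$.
\end{description}

Define
\begin{align*}
\cD_t&=\sqrt{(2\nu_n)^-}\int_0^tW^n_r\sum_{i\in\G^1}w^i_r\{p(r\mid X^i,1)-p(r\mid X^i,0)\}\,\rho(dr),\\
\Sigma^n_t&=(2\nu_n)^-\int_0^t(W^\infty_r)^2\,E\Big[\sum_i(w^i_r)^2p(r\mid X^i,Z^i)\,\Big|\,\cF_0\Big]\rho(dr).
\end{align*}
The drift $\cD$ vanishes under [H$_0$], and $\Sigma^n$ is $\cF_0$-measurable. Let $B$ be a standard Brownian motion independent of the data, and give $D([0,\tau])$ the Skorokhod topology.

\begin{theorem}\label{main}
Assume {\rm[C]} and {\rm[D1]--[D3]}. Then, as $n\to\infty$:
\begin{description}
\item[(a)] $\sup_{t\le\tau}|\cV_t-\Sigma^n_t|\to^p0$.
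\item[(b)] For every bounded continuous $\Psi$ on $D([0,\tau])^2$,
\[
E[\Psi(\cS-\cD,\cV)]-E[\Psi(B\circ\Sigma^n,\Sigma^n)]\to0 .
\]
\item[(c)] If $\lim_{c\downarrow0}\limsup_nP(\cV_\tau\le c)=0$, then
\[
\frac{\cS_\tau-\cD_\tau}{\sqrt{\cV_\tau}}\to^dN(0,1),\qquad
\frac{\sup_{t\le\tau}|\cS_t-\cD_t|}{\sqrt{\cV_\tau}}\to^d\sup_{t\le1}|B_t| .
\]
\end{description}
\end{theorem}

We prove this in Section \ref{pfmain}. Theorem 3.1 of BY assumes [C], [H$_0$], [D3], a stronger form of [D1] with $s=1$, and [D2] with $n_1$ in place of $\nu_n$. It also assumes the following three conditions, none of which appears in Theorem \ref{main}.
\begin{description}
\item[{[A2]}] $\sup_{t\le\tau}|n_1^-\sum_{i\in G^1}Y^i_tp(t\mid X^i,1)-q_t|\to^p0$ for a bounded nonrandom Borel function $q$.
\item[{[A3]}] $P\big(R^0_\tau(a^i)>0\text{ for all }i\in G^1\big)\to1$.
\item[{[A4]}] $\sup_{t\le\tau,\,i\in G^0}\tilde w^i_t\to^p0$.
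\end{description}

\begin{proposition}\label{contain}
Let $s=1$. If {\rm[A3]} holds and $P(\sup_{t\le\tau,\,i\in G^0}\tilde w^i_t\le1)\to1$, then
\[
P(\nu_n=n_1\text{ and }\cS=\cW\text{ on }[0,\tau])\to1 .
\]
If {\rm[C]}, {\rm[D1]--[D3]}, {\rm[H$_0$]} and {\rm[A2]--[A4]} hold, then $\cW\to^dB\circ\Sigma$ in $D([0,\tau])$, where $\Sigma_t=\frac12\int_0^t(W^\infty_r)^2q_r\,\rho(dr)$.
\end{proposition}

The second assertion is the theorem of BY. The first shows that, even for their own statistic, Theorem \ref{main} dispenses with [A2] and weakens [A4]. The proof is in Section \ref{pfcontain}.

\begin{remark}
To remove [A3] one has to change the statistic. Let $\cX=[0,1]\cup[2,3]$, with hazard $1$ on the first interval and $2$ on the second in both groups. Let there be no censoring on $[0,\tau]$, and let $W^n=1$ and $d_n\le1/n$. Take $n$ exactly matched pairs, each alone in its cell, half of them in each interval. Then $\tilde w^i\le1$. Put $y_1(t)=(e^{-t}+e^{-2t})/2$ and $y_0(t)=y_1(2t)$. The Glivenko--Cantelli theorem and the law of large numbers give
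\[
n^{-1/2}\cW_\tau\to^p\sqrt2\int_0^\tau\frac{y_1y_0}{y_1+y_0}\Big(\frac1{1+e^t}-\frac1{1+e^{2t}}\Big)dt>0 .
\]
So $\cW_\tau$ diverges under [H$_0$], whereas Theorem \ref{main} applies to $\cS$.
\end{remark}

\section{Sufficient conditions and optimality for independent samples}

Let $\cX=[0,1]^d$, $\rho([0,\tau])=1$, $W^n=1$ and $L\ge1$. We observe two independent i.i.d.\ samples, of $m=m_n$ treated individuals and of $n$ controls, where $m\to\infty$ and $m\le Ln$. Let $\cP$ be the class of laws satisfying [C], [D1] and the next two conditions.
\begin{description}
\item[{[E1]}] In group $z$ the covariate has a Lebesgue density $f(\cdot\mid z)$ on $\cX$, and
\[
f(x\mid1)\le L,\qquad f(x\mid0)\,E[Y_\tau\mid X=x,Z=0]\ge1/L\qquad(x\in\cX).
\]
\item[{[E2]}] $\varpi:=P(N_\tau=1\mid Z=1)\ge1/L$.
\end{description}
Condition [E1] is condition [B3] of BY for continuous covariates. On the cells and blocks we impose the following.
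\begin{description}
\item[{[E3]}] The cells form the regular grid of side $h_n$ on $\cX$, and
\[
\mu_n:=m\min(1,nh_n^d)\to\infty,\qquad \mu_ne_n^2\to0 .
\]
If $s>1$, the blocks form a regular grid of side $\ell_n$ on $\cX$ refined by the cells, and $n\ell_n^d\to\infty$.
\end{description}

Let $\cP_0$ consist of the laws in $\cP$ that satisfy [H$_0$]. Let $\cP_1(\delta)$ consist of those with $p(\cdot\mid\cdot,1)\le p(\cdot\mid\cdot,0)$ and
\[
E\Big[\int_0^\tau Y_t\{p(t\mid X,0)-p(t\mid X,1)\}\rho(dt)\,\Big|\,Z=1\Big]\ge\delta .
\]
Let $\cP_1^*(\delta)$ consist of those with constant hazard ratio $p(\cdot\mid\cdot,1)=e^{-\delta}p(\cdot\mid\cdot,0)$. For these the last expectation is $(e^\delta-1)\varpi$, so $\cP_1^*(\delta)\subset\cP_1(\delta/L)$.

Put $\cT_n=\sqrt{\cV_\tau^-}\,\cS_\tau$, $\Delta_n=m^{1/2}n^{-s/d}$ and
\begin{equation}\label{rate}
r_n=m^{-1/2}(1\vee\Delta_n)^{\frac d{d+2(s\wedge1)}}=
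\begin{cases}
m^{-1/2}\vee(mn)^{-s/(2s+d)}&(s\le1),\\
m^{-1/2}\vee(mn^s)^{-1/(d+2)}&(s>1).
\end{cases}
\end{equation}
We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{upper}
\begin{description}
\item[(a)] Under {\rm[E3]}, all conclusions of Theorem \ref{main} hold along every sequence of laws in $\cP$. In particular,
\[
\sup_{P\in\cP_0}\sup_x|P(\cT_n\le x)-\Phi(x)|\to0 .
\]
\item[(b)] If {\rm[E3]} holds and $\mu_n\delta_n^2\to\infty$, then $\sup_{P\in\cP_1(\delta_n)}P(\cT_n\ge-R)\to0$ for every $R$. Cells and blocks with these two properties exist whenever $\delta_n/r_n\to\infty$.
\item[(c)] If $m/n\to0$ and $\Delta_n\to0$, then {\rm[E3]} can be met with $nh_n^d\to\infty$. For such a choice, fixed $\vartheta>0$ and any laws in $\cP_1^*(\vartheta m^{-1/2})$,
\[
P(\cT_n<-z_\alpha)=\Phi(\vartheta\sqrt\varpi-z_\alpha)+o(1).
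\]
This is the asymptotic power of the best level $\alpha$ test that knows the control hazard, the covariate laws and the censoring laws.
\end{description}
\end{theorem}

\begin{remark}
Let $s=1$, $m\asymp n^\beta$ and $h_n\asymp n^{-\theta}$. Theorem 4.2 of BY requires $\beta<1$ and $\beta/2<\theta<1/d$. Condition [E3] reads
\[
\min\Big(\frac\beta2,\frac{1+\beta}{d+2}\Big)<\theta<\frac{1+\beta}d ,
\]
and this interval is nonempty for all $\beta\in(0,1]$ and all $d$. For example, when $m\asymp n$ and $d=3$, no cell size satisfies the conditions of BY, and our test has detection rate $n^{-2/5}$.
\end{remark}

For the converse, let
\[
\mathsf R_n(\delta)=\inf_\psi\Big\{\sup_{\cP_0}E[\psi]+\sup_{\cP_1^*(\delta)}E[1-\psi]\Big\},
\]
where $\psi$ ranges over all randomized tests based on the data on $[0,\tau]$. By Theorem \ref{upper}, $\mathsf R_n(\delta_n)\to0$ if $\delta_n/r_n\to\infty$.

\begin{theorem}\label{lower}
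Let $L\ge3\cdot5^d$ and $\delta_n>0$. Then $\mathsf R_n(\delta_n)\to1$ in each of the following cases:
\begin{description}
\item[(a)] $s\le1$ and $\delta_n=o(r_n)$;
\item[(b)] $s>1$ and $\delta_n=o\big(r_n(1\vee\Delta_n)^{-\epsilon}\big)$ for some $\epsilon>0$.
\end{description}
Consequently, $\mathsf R_n(\delta_n)\to0$ for all sequences with $m^{1/2}\delta_n\to\infty$ if and only if $m=O(n^{2s/d})$.
\end{theorem}

When $s>1$ and $\Delta_n\to\infty$, a factor $\Delta_n^{o(1)}$ in the minimax rate remains undetermined. Theorems \ref{upper} and \ref{lower} are proved in Sections \ref{pfupper} and \ref{pflower}.

\section{Proof of Theorem \ref{main}}\label{pfmain}

The letters $C,c$ denote positive constants that depend only on the quantities fixed independently of $n$. The standard results that we use are stated in the Appendix.

Given the covariates and assignments, the weights at time $t$ depend only on the risk set $I=\{i:Y^i_t=1\}$. Write $w(I)$ for the weight vector, which vanishes outside $I$, and drop the index $t$. Let $Q_I=\sum_aQ(a)$, so that $Q_I\le\nu_n$.

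\begin{lemma}\label{weights}
For all covariates, assignments and risk sets $I$:
\begin{description}
\item[(a)] $\max_i|w^i|\le C$ and $\sum_i|w^i|\le CQ_I$;
\item[(b)] $\sum_{j\in I}\|w(I)-w(I\setminus\{j\})\|_1^2\le CQ_I$;
\item[(c)] under {\rm[D1]}, $|\sum_i\sigma^iw^ip(t\mid X^i,0)|\le Ce_nQ_I$ for every $t$.
\end{description}
\end{lemma}

\begin{proof}
(a) We have $0\le u^i\le1$ and $\sum_{i\in a}u^i=2Q(a)$, which suffices if $s\le1$. If $s>1$, fix a block with $\uR\ge1$, omit it from the notation, and put $\bar Q=Q\wedge\uR=\kappa Q$. Then $|J|\le C\bar Q$, so
\begin{equation}\label{vb}
|v^i|\le C\bar Q\pi^i,\qquad \pi^i\le1/\uR,\qquad\sum_{i\in b}\pi^i=1 .
\end{equation}
This gives (a).

(b) Primes denote quantities computed after deleting $j$. Suppose that the cell $a$ of $j$ has $y$ individuals at risk in the group of $j$, and $x$ in the other group. If $y\le x$, then $u^j=1$, the other members of the group of $j$ keep weight $1$, and the other group loses total weight $1$. If $y>x$, then $Q(a)$ is unchanged, and the weight $u^j=x/y$ is shared among the other members of the group of $j$. In both cases
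\begin{equation}\label{du}
\|u-u'\|_1=2u^j,\qquad0\le Q(a)-Q'(a)\le u^j .
\end{equation}
Since $\sum_j(u^j)^2\le2Q_I$, this proves (b) for $s\le1$.

Let $s>1$. Only the block of $j$ is affected, and we may assume $\uR\ge1$ there. The difference $\bar Q-\bar Q'$ is $0$ or $1$. If it is $1$, then either $Q'<Q$, or $j$ is a control in a subcube with exactly $\bar Q$ controls at risk. Therefore
\[
\bar Q-\bar Q'\le u^j+K^d\bar Q\pi^j .
\]
Within the block we have $\|u'\|_1=2Q'$ and $(\kappa-\kappa')Q'=\bar Q-\bar Q'-\kappa(Q-Q')$. With \eqref{du}, this yields
\[
\|\kappa u-\kappa'u'\|_1\le2u^j+2|\kappa-\kappa'|Q'\le C(u^j+\bar Q\pi^j).
\]
The same bound follows for $|J-J'|$. If $\uR'\ge1$, then $\|\pi-\pi'\|_1=2\pi^j$, and hence $\|\Gamma^{-1}-\Gamma'^{-1}\|\le C\pi^j$. By \eqref{w},
\[
\|v-v'\|_1\le C|J|\pi^j+C|J-J'|\le C(u^j+\bar Q\pi^j).
\]
If $\uR'=0$, then $v'=0$ and $J'=0$, and this bound holds because $\|v\|_1\le C|J|=C|J-J'|$. Finally, $u^j+\bar Q\pi^j\le2$ and $\sum_{j\in b}(u^j+\bar Q\pi^j)\le3Q$. Summing over the blocks proves (b).

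(c) For a function $g$, let $\bar g_a$ be its mean over the controls at risk in $a$. For a treated individual $i\in a\subset b$ with $w^i>0$, put
\[
\mathcal L_ig=g(X^i)-\bar g_a-\sum_{j\in b}\pi^jg(X^j)\phi_b(X^j)^\top\Gamma^{-1}\big\{\phi_b(X^i)-\overline{(\phi_b)}_a\big\},
\]
omitting the sum if $s\le1$. The definitions give
\[
\sum_i\sigma^iw^ig(X^i)=\sum_{i\in\G^1:\,w^i>0}w^i\mathcal L_ig .
\]
The functional $\mathcal L_i$ annihilates polynomials of degree at most $k$. So for $g=p(t\mid\cdot,0)$ we may replace $g$ by $g-P_{t,X^i}$ in $\mathcal L_ig$. The first two terms are then at most $Ld_n^s$ in absolute value. The expression in braces is at most $Cd_n/\ell_n$ in norm, so the sum is at most $Cd_n\ell_n^{s-1}$. Since $d_n\le\sqrt d\,\ell_n$ when $s>1$, we get $|\mathcal L_ig|\le Ce_n$ in both cases. Now use (a).
\end{proof}

\begin{lemma}\label{var}
Assume {\rm[C]}. Let $t\le\tau$, $l\in\{1,2\}$ and $F=\sum_i(w^i_t)^lg(X^i,Z^i)$, where $g$ is measurable and $|g|\le L$. Then $\Var[F\mid\cF_0]\le C\nu_n$. If the individuals are independent, then also $\Var[F]\le CE[\nu_n]$ and $\Var[\nu_n]\le2E[\nu_n]$.
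\end{lemma}

\begin{proof}
Let $F_j$ be the value of $F$ computed without individual $j$. By Lemma \ref{weights}(a), $|F-F_j|\le C\|w(I)-w(I\setminus\{j\})\|_1$. By Lemma \ref{weights}(b), $\sum_j(F-F_j)^2\le C\nu_n$. The $Y^j_t$ are independent given $\cF_0$, so the Efron--Stein inequality gives the conditional bound. For independent individuals it applies without conditioning. For $\nu_n$, use \eqref{du} at $t=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $A^i_t=\int_0^tY^i_rp(r\mid X^i,Z^i)\rho(dr)$ and $M^i=N^i-A^i$. For a locally bounded predictable $H$, put
\[
\cM(H)_t=\sqrt{(2\nu_n)^-}\sum_i\sigma^i\int_0^tH_rw^i_r\,dM^i_r .
\]
The weights are predictable and the $M^i$ are orthogonal martingales. By Lemma \ref{weights}(a),
\begin{equation}\label{br}
d\langle\cM(H)\rangle_t=(2\nu_n)^-H_t^2\sum_i(w^i_t)^2p(t\mid X^i,Z^i)\,\rho(dt)\le CH_t^2\,\rho(dt).
\end{equation}
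Write $\cM=\cM(W^\infty)$. Lemma \ref{weights}(c) gives
\[
\sup_t|\cS_t-\cD_t-\cM(W^n)_t|\le C\nu_n^{1/2}e_n\sup_t|W^n_t|\to^p0 .
\]
By \eqref{br}, [D3] and Lenglart's inequality, $\cM(W^n-W^\infty)$ tends to $0$ uniformly in probability. Hence
\begin{equation}\label{red}
\sup_t|\cS_t-\cD_t-\cM_t|\to^p0 .
\end{equation}
Applying Lemma \ref{var} at each time and integrating against $\rho$, we obtain
\begin{equation}\label{conc}
E\Big[\sup_t|\langle\cM\rangle_t-\Sigma^n_t|\,\Big|\,\cF_0\Big]\le C\sqrt{\nu_n^-}.
\end{equation}

The process $\cV-\langle\cM(W^n)\rangle$ is a local martingale with predictable variation at most $C\nu_n^-\sup_t|W^n_t|^4$. Also $|\langle\cM(W^n)\rangle-\langle\cM\rangle|\le C\sup_t|(W^n_t)^2-(W^\infty_t)^2|$. Lenglart's inequality and \eqref{conc} now give (a).

For (b), call a \emph{fixed design} any choice of $\G$, cells, blocks and law that satisfies [C] and [D1] and has nonrandom $(X^i,Z^i)$. Its quantities $\nu$ and $\Sigma$ are nonrandom. Let $\Theta(\eta)$ be the supremum of
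\[
\big|E[\Psi(\cM,\Sigma)]-E[\Psi(B\circ\Sigma,\Sigma)]\big|
\]
over all fixed designs with $\nu^-\le\eta$. We claim that $\Theta(\eta)\to0$ as $\eta\to0$.

Take any sequence of fixed designs with $\nu^-\to0$. By \eqref{br},
\begin{equation}\label{equi}
\Sigma_0=0,\qquad0\le\Sigma_t-\Sigma_r\le C\rho((r,t])\qquad(r\le t).
\end{equation}
As $\rho$ is atomless, the functions satisfying \eqref{equi} form a compact subset of $C([0,\tau])$. Along a subsequence, $\Sigma$ therefore converges uniformly to some $\Sigma^\infty$. By \eqref{conc}, so does $\langle\cM\rangle$ in probability. No two $N^i$ jump together, so the jumps of $\cM$ are at most $C\sqrt{\nu^-}$. Rebolledo's theorem gives $\cM\to^dB\circ\Sigma^\infty$. Also $B\circ\Sigma\to B\circ\Sigma^\infty$ uniformly. The two expectations thus have the same limit along the subsequence, which proves the claim.

By [C], the conditional law of the data given $\cF_0$ is almost surely a fixed design. Therefore
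\[
\big|E[\Psi(\cM,\Sigma^n)]-E[\Psi(B\circ\Sigma^n,\Sigma^n)]\big|\le E[\Theta(\nu_n^-)]\to0 .
\]
By \eqref{equi}, every subsequence has a further subsequence along which $\Sigma^n\to^d\Sigma^*$ in $C([0,\tau])$. Take $\Sigma^*$ independent of $B$. Along that subsequence, both $(B\circ\Sigma^n,\Sigma^n)$ and $(\cM,\Sigma^n)$ converge in law to $(B\circ\Sigma^*,\Sigma^*)$. By \eqref{red} and (a), so does $(\cS-\cD,\cV)$. This proves (b).

Under the hypothesis of (c), $\Sigma^*_\tau>0$ almost surely. The continuous mapping theorem and Brownian scaling, applied given $\Sigma^*$, prove (c).
\end{proof}

\section{Proof of Proposition \ref{contain}}\label{pfcontain}

With probability tending to one, every cell that contains both groups at time $0$ satisfies $R^0_t(a)\ge1\vee R^1_t(a)$ for all $t\le\tau$. On this event $Q_t(a)=R^1_t(a)$ in these cells and $Q_t(a)=0$ in the others. Hence $\nu_n=n_1$, $w^i=\tilde w^iY^i$ on $G^0\cup G^1$, $w^i=0$ elsewhere, and $\mathcal Y^0=\mathcal Y^1$. It follows that $\cS=\cW$.

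On the same event,
\[
\nu_n^-\sum_{i\in\G^0}(w^i_t)^2\le\sup_{r\le\tau,\,i\in G^0}\tilde w^i_r .
\]
So [A2] and [A4] give $\nu_n^-\sum_i(w^i_t)^2p(t\mid X^i,Z^i)\to^pq_t$ for each $t$. These variables are bounded, so $E[\sup_t|\Sigma^n_t-\Sigma_t|]\to0$. Theorem \ref{main}(b) completes the proof. \qed

\section{Proof of Theorem \ref{upper}}\label{pfupper}

We work along an arbitrary sequence of laws in $\cP$, which gives the stated uniformity. Write $h=h_n$ and $\ell=\ell_n$.

\begin{lemma}\label{matched}
Assume {\rm[E3]}. For large $n$, every treated $i$ and every $t\le\tau$,
\[
P(w^i_t\ge c\mid X^i,Y^i_t)\ge c\,Y^i_t\,\mu_n/m .
\]
\end{lemma}

\begin{proof}
Condition on $X^i$ and on $Y^i_t=1$, and let $a$ and $b$ be the cell and block of $i$. The count $R^0_t(a)$ is binomial with mean $\lambda\ge nh^d/L$. By the Paley--Zygmund inequality,
\[
P\big(R^0_t(a)>\lambda/2\big)\ge\frac{\lambda^2}{4(\lambda+\lambda^2)}\ge\frac{1\wedge\lambda}8 .
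\]
If $s>1$, let $\mathsf B$ be binomial with parameters $n-1$ and $(\ell/K)^d/L$. Its mean $\lambda'$ tends to infinity. For each subcube $\sfc$ of $b$,
\[
P\big(R^0_t(a)\ge1,\ R^0_t(\sfc)\le\lambda'/2\big)\le(1\wedge\lambda)P(\mathsf B\le\lambda'/2)\le4(1\wedge\lambda)/\lambda' .
\]
The factor $\lambda$ comes from a union bound over the control at risk in $a$, who is then left out of $R^0_t(\sfc)$. Thus, with probability at least $(1\wedge\lambda)/16$, we have $R^0_t(a)\ge1\vee(\lambda/2)$ and, if $s>1$, also $\uR_t(b)\ge\lambda'/2$.

The treated counts are independent of the controls. By Markov's inequality, with probability at least $1/2$ we have $R^1_t(a)\le1+4Lmh^d$ and, if $s>1$, also $R^1_t(b)\le1+4Lm\ell^d$. When all these bounds hold, $m\le Ln$ gives
\[
u^i_t=1\wedge\frac{R^0_t(a)}{R^1_t(a)}\ge c,\qquad
\kappa_t(b)\ge1\wedge\frac{\uR_t(b)}{R^1_t(b)}\ge c .\qedhere
\]
\end{proof}

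\begin{proof}[Proof of Theorem \ref{upper}]
(a) Since $\nu_n\ge\sum_{i\in\G^1}w^i_0$, Lemma \ref{matched} gives $E[\nu_n]\ge c\mu_n$. In the other direction,
\[
E[\nu_n]\le\sum_aE[R^1_0(a)]\,P(R^0_0(a)\ge1)\le Lmh^d\min(h^{-d},n)=L\mu_n .
\]
By Lemma \ref{var}, $\nu_n/E[\nu_n]\to^p1$. So [D2] holds.

For measurable $0\le g\le L$ and $l\in\{1,2\}$, let $F=\int_0^\tau\sum_{i\in\G^1}(w^i_t)^lg(t,X^i)\rho(dt)$. Lemmas \ref{matched} and \ref{var} give
\begin{equation}\label{mom}
E[F]\ge c\mu_nE\Big[\int_0^\tau Y_tg(t,X)\rho(dt)\,\Big|\,Z=1\Big],\qquad\Var[F]\le C\mu_n .
\end{equation}
Take $l=2$ and $g=p(\cdot\mid\cdot,1)$. The expectation on the right is $\varpi\ge1/L$. With \eqref{br}, this shows that $c\le\langle\cM\rangle_\tau\le C$ with probability tending to one. The same holds for $\cV_\tau=\langle\cM\rangle_\tau+o_p(1)$. Hence every part of Theorem \ref{main} applies.

(b) Take $l=1$ and $g=p(\cdot\mid\cdot,0)-p(\cdot\mid\cdot,1)$ in \eqref{mom}. Since $\mu_n\delta_n^2\to\infty$, Chebyshev's inequality gives $\cD_\tau\le-c\mu_n^{1/2}\delta_n$ with probability tending to one. By Theorem \ref{main}(c), $\cT_n\to^p-\infty$.

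It remains to choose the grids. For a positive sequence $\eta_n\to0$ with $\eta_n\ge n^{-s/d}$, take
\[
h\asymp\eta_nn^{-1/d}(1\vee\Delta_n)^{-2/(d+2(s\wedge1))},\qquad\ell\asymp\eta_n^{-1/s}n^{-1/d},
\]
rounded so that $1/\ell$ and $\ell/h$ are integers. Then $n\ell^d\to\infty$, and substitution gives
\[
\mu_n\asymp\eta_n^dr_n^{-2},\qquad e_n\le C\eta_n^{\min(s,1/s)}r_n .
\]
So $\mu_ne_n^2\to0$. As $r_n\to0$ and $\delta_n/r_n\to\infty$, we have $\mu_n(1\wedge\delta_n^2)\to\infty$ if $\eta_n$ tends to $0$ slowly enough.

(c) The choice $h=\ell\asymp n^{-1/d}\Delta_n^{-1/(2s)}$ satisfies [E3] and $nh^d\to\infty$. For any choice with these properties and a treated $i\in a\subset b$ at risk, put
\[
\omega^i_t=1\wedge\Big\{\frac{R^1_t(a)}{R^0_t(a)}+\frac{R^1_t(b)}{\uR_t(b)}\Big\}.
\]
Here $x/0=\infty$, and the second ratio is omitted if $s\le1$. Put $\omega^i_t=0$ if $Y^i_t=0$. By Chebyshev's inequality, the control counts involved exceed half their means except with probability $C/(nh^d)$. Hence
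\[
E[\omega^i_t]\le C\{(nh^d)^{-1}+m/n\}\to0 .
\]
If $i$ is at risk and $\omega^i_t<1$, then $w^i_t=1$. So $0\le Y^i_t-(w^i_t)^l\le\omega^i_t$ for $l=1,2$. The controls in a cell have $\sum(u^j_t)^2=Q_t(a)^2R^0_t(a)^-$. By \eqref{vb}, those in a block have $\sum(v^j_t)^2\le C\bar Q^2\uR^-$. These two facts give
\[
\sum_{j\in\G^0}(w^j_t)^2\le C\sum_{i\in\G^1}\omega^i_t .
\]
Also $m^{-1}\sum_{i\in\G^1}A^i_\tau=\varpi+o_p(1)$. It follows that
\[
\nu_n/m\to^p1,\qquad\cV_\tau=\varpi/2+o_p(1),\qquad\cD_\tau=-\vartheta\varpi/\sqrt2+o_p(1).
\]
Theorem \ref{main}(c) gives the stated power.

Finally, let $\delta=\vartheta m^{-1/2}$, and consider the null law obtained by replacing the treated hazard by the control hazard. Its log likelihood ratio with respect to the true law is
\[
\sum_{i\in\G^1}\{\delta N^i_\tau-(e^\delta-1)A^i_\tau\}=\delta\sum_{i\in\G^1}M^i_\tau-\tfrac12\vartheta^2\varpi+o_p(1).
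\]
The $M^i_\tau$ are i.i.d., bounded and centered, with variance $\varpi$. So this variable is asymptotically $N(-\vartheta^2\varpi/2,\vartheta^2\varpi)$. Item (v) of the Appendix, applied along subsequences on which $\varpi$ converges, completes the proof.
\end{proof}

\section{Proof of Theorem \ref{lower}}\label{pflower}

Write $\delta=\delta_n$, $\Delta=\Delta_n$ and $\I=[0,1]^d$. It suffices to find priors on $\cP_0$ and $\cP_1^*(\delta)$ whose mixtures have squared Hellinger distance $\mathsf H^2\to0$. Recall that $\mathsf H^2$ is jointly convex and is subadditive over products. If two laws share a marginal, $\mathsf H^2$ is the mean of the $\mathsf H^2$ between their conditional laws.

All our laws have $U=\tau$ and $p(t\mid x,0)=e^{g(x)}$, and all hazards lie in $[1/2,2]$ for large $n$. Under log hazard $y$, the outcome $o=(T\wedge\tau,N_\tau)$ has density
\[
\mathsf l(y,o)=\exp\{yN_\tau-(e^y-1)\rho([0,T\wedge\tau])\}
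\]
with respect to its law at $y=0$. For bounded $y$, this density is bounded away from $0$, and it and each of its derivatives in $y$ are bounded. So the laws at $y$ and $y'$ have $\mathsf H^2\le C(y-y')^2$.

We cut $\cX$ into cubes of side $\ell$, again called blocks, and identify each with $\I$ by rescaling. On each block, $g$ is $\omega$ times a member of a fixed finite family of smooth functions supported in $(0,1)^d$, where $\omega\le1$. The derivatives of $e^g-1$ of order $l$ are then $O(\omega\ell^{-l})$. Hence the Taylor remainder of $e^g$ of order $k$ is at most
\[
C\omega\min\big\{(|x-y|/\ell)^k,(|x-y|/\ell)^{k+1}\big\}\le C\omega\ell^{-s}|x-y|^s .
\]
So [D1] holds if $\omega\le c_1\ell^s$ for a small constant $c_1$. Our densities will satisfy $f(\cdot\mid0)\ge1/2$ and $f(\cdot\mid1)\le5^d$. Since $L\ge3\cdot5^d$, [E1] and [E2] then hold too.

By passing to subsequences, we may assume that $\Delta$ is bounded or that $\Delta\to\infty$. If $\Delta$ is bounded, take uniform covariates and $g=0$. Then $\mathsf H^2\le Cm\delta^2\to0$. From now on $\Delta\to\infty$.

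\subsection{The case $s\le1$}

Choose $\ell\asymp\delta^{1/s}$ with $\delta/2\le c_1\ell^s$. Let $\chi$ be smooth and supported in $(0,1)^d$, equal to $1$ on $A_+=[1/5,2/5]^d$ and to $-1$ on $A_-=[3/5,4/5]^d$. Give the blocks independent uniform signs $\varsigma_b$. Let the controls be uniform on $\cX$. Let the treated individuals be uniform on the union over $b$ of the copies of $A_{\varsigma_b}$. On block $b$, put $g=-\varsigma_b\chi\delta/2$ under the null and $g=\varsigma_b\chi\delta/2$ under the alternative. Under both hypotheses every treated individual has log hazard $-\delta/2$.

The covariates have the same law under the two mixtures, and given the covariates the blocks are independent. In a block without treated individuals the sign is still uniform, so the conditional laws agree. In any other block the sign is known, and $\mathsf H^2$ is at most $C\delta^2$ times the number of controls. There are at most $m$ such blocks, so in total
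\[
\mathsf H^2\le C\delta^2mn\ell^d\le Cmn\delta^{2+d/s}\to0 .
\]

\subsection{Two lemmas}

Fix $\iota\in(0,1)$ and an integer $M\ge1$; constants may now depend on both. A configuration of type $\bj=(j_0,j_1)$ is a point $\bx=(x_1,\dots,x_j)\in\I^j$, where $j=j_0+j_1$. Its first $j_0$ entries have label $z_i=0$ and the others have label $z_i=1$. A function of $\bx$ is \emph{symmetric} if it is invariant under the permutations that preserve labels. Let
\[
\cJ=\{\bj:0\le j_0\le M,\ 1\le j_1\le M\}.
\]
Let $V_\bj$ be the space of functions
\[
H(\bx)=\sum_{r=1}^\infty\alpha_r\prod_{i=1}^jg_{r,i}(x_i),\qquad g_{r,i}\text{ Borel},\quad|g_{r,i}|\le1,\quad\sum_r|\alpha_r|<\infty .
\]
Let $\|H\|_*$ be the infimum of $\sum_r|\alpha_r|$ over such representations. This norm dominates the supremum norm and makes $V_\bj$ a Banach algebra under pointwise multiplication.

The first lemma interpolates the labels approximately by a polynomial.

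\begin{lemma}\label{interp}
Let $A\ge1$ and $\bj\in\cJ$. There are polynomials $P_\bx$ on $\mathbb R^d$ of degree at most $2M$ with the following properties. Their coefficients are symmetric elements of $V_\bj$ with norm at most $CA^{1+\iota}$. If $z_i=0$, then $P_\bx(x_i)=0$. If $z_i=1$, then $0\le P_\bx(x_i)\le1$ and
\[
\int_{\I^j}\{1-P_\bx(x_i)\}\,d\bx\le CA^{-d+\iota}.
\]
\end{lemma}

\begin{proof}
If $j=1$, take $P_\bx=1$. Otherwise let $\mathcal H=\{\mathbf t\in(0,\infty)^{j-1}:\prod_l(1+t_l)\le A^2\}$ and
\[
P_\bx(y)=\sum_{i:z_i=1}\int_{\mathcal H}\prod_{l\ne i}\Big[(y-x_l)\cdot(x_i-x_l)\,e^{-t_l|x_i-x_l|^2}\Big]d\mathbf t .
\]
This is symmetric in $\bx$. The $i$th summand vanishes at $x_l$ for every $l\ne i$. If $x_i$ differs from the other points, its value at $x_i$ is the probability that
\[
\prod_{l\ne i}\big(1+\mathsf E_l|x_i-x_l|^{-2}\big)\le A^2 ,
\]
where the $\mathsf E_l$ are independent standard exponential variables. Markov's inequality with exponent $(d-\iota)/2$ gives
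\[
1-P_\bx(x_i)\le CA^{-d+\iota}\prod_{l\ne i}|x_i-x_l|^{-d+\iota},
\]
and the product is integrable.

For a standard Gaussian vector $\mathsf G$ in $\mathbb R^d$,
\[
(x_i-x_l)e^{-t|x_i-x_l|^2}=(2t)^{-1/2}E\big[\mathsf G\sin\{\sqrt{2t}\,\mathsf G\cdot(x_i-x_l)\}\big].
\]
The sine has norm at most $2$ in $V_\bj$, by the addition formula. It depends continuously on $(t,\mathsf G)$ in that norm, by its power series. Hence the integrals above are Bochner integrals in $V_\bj$, and each coordinate of the left side has norm at most $2t^{-1/2}$. Each coefficient of $P_\bx$ therefore has norm at most
\[
C\int_{\mathcal H}\prod_lt_l^{-1/2}d\mathbf t\le CA^{1+\iota}\Big(\int_0^\infty t^{-1/2}(1+t)^{-(1+\iota)/2}dt\Big)^{j-1}\le CA^{1+\iota}.\qedhere
\]
\end{proof}

The second lemma produces a prior under which the covariates induce a prescribed posterior. It leaves the posterior exactly uniform for any number of controls when no treated individual is present. This is needed when $m\ll n$. Let $\mathbb K$ be the set of pairs $f=(f_0,f_1)$ of Borel maps $\I\to[1,2]$, and write $f^\bj(\bx)=\prod_if_{z_i}(x_i)$.

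\begin{lemma}\label{prior}
Let $\Xi$ be a finite set. There is $c_0>0$, depending only on $M$ and $\#\Xi$, with the following property. Suppose that $H_{\xi,\bj}\in V_\bj$ $(\xi\in\Xi,\ \bj\in\cJ)$ are symmetric, $\|H_{\xi,\bj}\|_*\le c_0$ and $\sum_\xi H_{\xi,\bj}=0$. Put $H_{\xi,\bj}=0$ when $j_1=0$. Then there is a discrete random element $(f,\boldsymbol\xi)$ of $\mathbb K\times\Xi$ such that
\begin{equation}\label{post}
E[1_{\{\boldsymbol\xi=\xi\}}f^\bj]=\Big(\frac1{\#\Xi}+H_{\xi,\bj}\Big)E[f^\bj]
\end{equation}
for all $\xi$, whenever $\bj\in\cJ$ or $j_1=0$.
\end{lemma}

\begin{proof}
\emph{Step 1.} For symmetric $G_\bj\in V_\bj$ $(\bj\in\cJ)$, we construct a discrete signed measure $\gamma$ on $\mathbb K$, of total variation at most $C\max_\bj\|G_\bj\|_*$, such that
\[
\int f^\bj\,d\gamma=G_\bj\quad(\bj\in\cJ),\qquad\int f^\bj\,d\gamma=0\quad(j_1=0).
\]
By linearity and absolute summation, we may assume that one $G_\bj$ is the symmetrization of $\prod_ig_i(x_i)$, with $|g_i|\le1$, and that the others vanish. For $z=0,1$ put
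\[
f_z=y_z+\sum_{i:z_i=z}t_ig_i,\qquad y_z\in[5/4,7/4],\quad|t_i|\le1/(4M).
\]
These functions take values in $[1,2]$. Lagrange interpolation gives a finitely supported signed measure $\gamma_z$ on this box of parameters, depending only on $M$ and $j_z$, with the following property. The integral of a polynomial of degree at most $M$ is its coefficient of the monomial $\prod_{i:z_i=z}t_i$, divided by $j_z!$.

The tensor power $f_z^{\otimes l}$ is homogeneous of degree $l$ in the parameters. For $l\le M$ its integral is therefore the symmetrization of $\bigotimes_{i:z_i=z}g_i$ if $l=j_z$, and $0$ otherwise. Let $\gamma$ be the image of $\gamma_0\otimes\gamma_1$. The identities for $\cJ$ follow. Those for types with no treated point hold because $\gamma_1$ has total mass $0$.

\emph{Step 2.} For $f\in\mathbb K$ and $\xi\in\Xi$, apply Step 1 to $G_\bj=H_{\xi,\bj}f^\bj$, whose norm is at most $4^Mc_0$. Call the resulting measure $\gamma_\xi(f,\cdot)$. Since $\sum_\xi H_{\xi,\bj}=0$, subtracting the average over $\xi$ preserves the identities. So we may assume that $\sum_\xi\gamma_\xi(f,\cdot)=0$. For small $c_0$, the kernel
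\[
\mathsf K(f,\cdot)=\#\Xi\sum_\xi|\gamma_\xi(f,\cdot)|
\]
has mass at most $1/2$. Let $\Pi$ be the discrete probability measure proportional to $\sum_{r\ge0}\mathsf K^r((1,1),\cdot)$. Then $\Pi\mathsf K\le\Pi$. Hence the measures $\Pi/\#\Xi+\Pi\gamma_\xi$ are nonnegative, and their sum over $\xi$ is $\Pi$. They define the law of $(f,\boldsymbol\xi)$. Since $\int f^\bj\,d(\Pi\gamma_\xi)=H_{\xi,\bj}\int f^\bj\,d\Pi$, we obtain \eqref{post}.
\end{proof}

\subsection{The case $s>1$}

\emph{Parameters.} Fix $\iota\in(0,1)$ with $(s+1)\iota\le\epsilon$, and integers $M\ge3/(d\iota)$ and $q\ge d/s$. Put
\[
\ell\asymp n^{-1/d}\Delta^{-\iota},\qquad\omega=c_1\ell^s,\qquad A=\Delta^{2/(d+2)},\qquad\eta=\delta/\omega .
\]
Since $\omega A^{-1-\iota}\asymp r_n\Delta^{-\iota\{s+2/(d+2)\}}$, the hypothesis on $\delta$ gives
\begin{equation}\label{small}
\eta A^{1+\iota}\to0 .
\end{equation}

Let $d'$ be the dimension of the space of polynomials of degree at most $2M$ on $\mathbb R^d$. Write $P^\xi$ for the polynomial with coefficient vector $\xi\in\mathbb R^{d'}$. Let $\Xi=\{0,\dots,q\}^{d'}$, and let $\mathsf L_\xi$ $(\xi\in\Xi)$ be the tensor product Lagrange polynomials of this grid. Let $\zeta(\bx)$ be the coefficient vector of $P_\bx$ from Lemma \ref{interp}. For $\bj\in\cJ$ define
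\[
H_{\xi,\bj}=\frac1{\#\Xi}\sum_{\xi'\in\Xi}\{\mathsf L_\xi(\xi'-\eta\zeta)-\mathsf L_\xi(\xi')\}.
\]
This is a fixed polynomial in $\eta\zeta$ without constant term. By \eqref{small} and the algebra property, $\|H_{\xi,\bj}\|_*\to0$. Also $\sum_\xi H_{\xi,\bj}=0$, because $\sum_\xi\mathsf L_\xi=1$. So Lemma \ref{prior} applies for large $n$.

\medskip\noindent\emph{The priors.} We first use Poisson sample sizes. Let $\chi$ be smooth, supported in $(0,1)^d$, and equal to $1$ on $\I'=[1/4,3/4]^d$. Each block receives an independent parameter $(f,\boldsymbol\xi)$, and $g=\omega\chi P^{\boldsymbol\xi}$ on that block. In rescaled coordinates, the control and treated covariates are independent Poisson processes with intensities
\[
\lambda_0f_0\ \text{ on }\I,\qquad\lambda_1f_1\ \text{ on }\I',\qquad\text{where }\lambda_0=2n\ell^d,\quad\lambda_1=2^{d+1}m\ell^d .
\]
Let $|f|$ be the sum of their total masses. Under the null, $(f,\boldsymbol\xi)$ has the law of Lemma \ref{prior}, reweighted by $e^{|f|}/E[e^{|f|}]$. Under the alternative, $f$ has the same marginal law as under the null, $\boldsymbol\xi$ is uniform and independent of $f$, and the treated log hazard is $g-\delta$.

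The reweighting cancels the Poisson factor $e^{-|f|}$. Under both mixtures, configurations of type $\bj$ in a block therefore have density
\begin{equation}\label{dens}
\frac{\lambda_0^{j_0}\lambda_1^{j_1}}{j_0!\,j_1!}\,\frac{E[f^\bj(\bx)]}{E[e^{|f|}]}\le\frac{(2\lambda_0)^{j_0}(2\lambda_1)^{j_1}}{j_0!\,j_1!}
\end{equation}
on $\I^{j_0}\times(\I')^{j_1}$. Here the expectations refer to the law of Lemma \ref{prior}. Under the alternative, $\boldsymbol\xi$ is uniform given $\bx$. Under the null, \eqref{post} shows that its conditional law is $1/\#\Xi+H_{\xi,\bj}(\bx)$ if $\bj\in\cJ$ or $j_1=0$.

\medskip\noindent\emph{The outcomes in one block.} We compare their conditional laws given $\bx$. If $j_1=0$, the two laws are equal. If $j_1\ge1$ and $\bj\notin\cJ$, then $j\ge M+1$, and convexity gives $\mathsf H^2\le Cj\omega^2$.

Now let $\bj\in\cJ$, and put $F(\xi)=\prod_i\mathsf l(\omega\chi(x_i)P^\xi(x_i),o_i)$. On bounded sets of $\xi$, $F$ is within $C\omega^{q+1}$ of its Taylor polynomial of degree $q$ at $0$. Interpolation on $\Xi$ reproduces that polynomial, and $|\eta\zeta|\le1$ for large $n$. So the null density of the outcomes is
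\[
\frac1{\#\Xi}\sum_{\xi'}\sum_\xi\mathsf L_\xi(\xi'-\eta\zeta)F(\xi)=\frac1{\#\Xi}\sum_{\xi'}F(\xi'-\eta\zeta)+O(\omega^{q+1}).
\]
We have $P_\bx(x_i)=0$ at the controls and $\chi(x_i)=1$ at the treated points. Hence
\[
F(\xi'-\eta\zeta)=\prod_i\mathsf l\big(\omega\chi(x_i)P^{\xi'}(x_i)-\delta P_\bx(x_i),\,o_i\big).
\]
The alternative density is the average over $\xi'$ of the same product with $z_i$ in place of $P_\bx(x_i)$. It is bounded away from $0$, so
\[
\mathsf H^2\le C\delta^2\sum_{i:z_i=1}\{1-P_\bx(x_i)\}^2+C\omega^{2q+2}.
\]

\medskip\noindent\emph{Summation.} Note that $\lambda_0+\lambda_1\le C\Delta^{-d\iota}\to0$. Integrate the three cases against \eqref{dens} and use Lemma \ref{interp}. Every nonzero term contains a factor $\lambda_1$, and there are $\ell^{-d}$ blocks. The two Poisson mixtures thus satisfy
\[
\mathsf H^2\le Cm\big\{\delta^2A^{-d+\iota}+\omega^{2q+2}+\omega^2\Delta^{-d\iota M}\big\}.
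\]
We have $\omega\le Cn^{-s/d}$, and hence $m\omega^2\le C\Delta^2=CA^{d+2}$. By \eqref{small} and the choice of $q$ and $M$,
\[
\mathsf H^2\le C(A^{-\iota}+n^{-1}+\Delta^{-1})\to0 .
\]

\medskip\noindent\emph{Fixed sample sizes.} Given the parameters of all blocks, the data are two i.i.d.\ samples with Poisson sizes, whose means are at least $2n$ and $2m$. The normalized covariate densities satisfy $f(\cdot\mid0)\ge1/2$ and $f(\cdot\mid1)\le2^{d+1}\le5^d$. So the underlying laws belong to $\cP_0$ and $\cP_1^*(\delta)$ respectively. With probability tending to one, uniformly in the parameters, there are at least $n$ controls and $m$ treated individuals. Any test for the fixed sizes can be applied to randomly chosen subsamples of these sizes, and its error probabilities change by $o(1)$. Hence $\mathsf R_n(\delta)\to1$, which proves (b).

For the last assertion of the theorem, note that $r_n\asymp m^{-1/2}$ if $\Delta_n$ is bounded, so that Theorem \ref{upper} applies. Otherwise $\Delta_n\to\infty$ along a subsequence. There (a) or (b) applies to $\delta_n=m^{-1/2}\Delta_n^{1/4}$, because $d/(d+2(s\wedge1))\ge1/3$. \qed

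\section{Appendix}

We state the known results used above.
\begin{description}
\item[(i) Counting process martingales.] Under [C] and [D1], the processes $M^i$ are square-integrable $(\cF_t)$-martingales on $[0,\tau]$ with $\langle M^i,M^j\rangle=1_{\{i=j\}}A^i$. Almost surely no two $N^i$ jump together. See Section 7 of BY and Fleming and Harrington (2005).
\item[(ii) Efron--Stein inequality.] Let $F$ be a square-integrable function of independent variables, and let $F_j$ be any function of all of them but the $j$th. Then $\Var[F]\le\sum_jE[(F-F_j)^2]$. See Boucheron et al.\ (2013, Theorem 3.1).
\item[(iii) Consequence of Lenglart's inequality.] If locally square-integrable martingales $\cM^n$ start at $0$ and $\langle\cM^n\rangle_\tau\to^p0$, then $\sup_{t\le\tau}|\cM^n_t|\to^p0$. See Fleming and Harrington (2005, Section 3.4).
\item[(iv) Rebolledo's theorem.] Let $\cM^n$ be square-integrable martingales starting at $0$, with jumps bounded by constants that tend to $0$. If $\langle\cM^n\rangle_t\to^p\Sigma_t$ for all $t\le\tau$, where $\Sigma$ is continuous and nonrandom, then $\cM^n\to^dB\circ\Sigma$ in $D([0,\tau])$. See Rebolledo (1980).
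\item[(v) Asymptotic Neyman--Pearson bound.] If $\log(dP_n/dP_n')\to^dN(-v/2,v)$ under $P_n'$, with $v>0$, then the power of the most powerful level $\alpha$ test of $P_n$ against $P_n'$ tends to $\Phi(\sqrt v-z_\alpha)$. See van der Vaart (1998, Chapters 6 and 15).
\end{description}

\end{document}
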